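# A SIMPLER PROOF OF ORLIN'S STRONGLY POLYNOMIAL BOUND FOR MINIMUM COST FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Orlin's theorem that an uncapacitated minimum cost flow problem with $n$ nodes, $m$ arcs and real data can be solved with $O(n\log n)$ shortest path computations, in $O(n\log n\,(m+n\log n))$ time. With $m'$ capacitated arcs and, as in Orlin's paper, no parallel arcs, the time is $O((n+m')\log n\,(m+n\log n))$. The algorithm repeats one step: it rounds the supplies toward zero to $O(\log n)$ bits, solves the rounded problem from scratch, and contracts the arcs with large flow. Each step divides the largest supply by more than $n^3$, so a node that is not rounded to zero disappears within two steps. The count of shortest path computations follows at once. Like Orlin's algorithm, ours uses only additions, subtractions and comparisons, and ends with one maximum flow computation.

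## 1. Introduction

Edmonds and Karp [1972] solved the minimum cost flow problem in polynomial time by scaling, and Tardos [1985] found the first strongly polynomial algorithm. Figure 1 lists several algorithms whose work is dominated by shortest path computations. The network has $n$ nodes and $m$ arcs, and $m'$ of the arcs have finite capacity. In the first row, supplies and finite capacities are integers bounded by $U$.

| Due to | Shortest path computations |
|---|---|
| Edmonds and Karp [1972] | $O((n+m')\log U)$ |
| Orlin [1984], Fujishige [1986] | $O((n+m')^2\log n)$ |
| Galil and Tardos [1988] | $O(n^2\log n)$ |
| Orlin [1989] | $O((n+m')\log n)$ |

**FIGURE 1. SOME ALGORITHMS BASED ON SHORTEST PATHS**

We prove the bound in the last row, using a different algorithm.

Orlin performs one long scaling run and merges nodes along the way. A merged node can inherit an imbalance far larger than its supply, and can then cause too many augmentations. His proof deals with this through a modified augmentation threshold, a congruence between imbalances and supplies, and an analysis of "regenerated" nodes. It also needs a rule for skipping scales and a separate count of the phases without augmentations.

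The textbook proofs of Ahuja, Magnanti and Orlin [1993, Section 10.7] and Korte and Vygen [2018, Chapter 9] avoid explicit contraction and the final maximum flow. They retain the single run, the modified threshold and the rule for skipping scales. Vygen [2002] gives a variant that works directly with capacities, and Abdulaziz and Ammer [2026] give a machine-checked analysis of Orlin's algorithm.

Our proof needs none of these devices for controlling a long run, because no flow passes from one round to the next. Each round starts from the exact supplies of the contracted network. A node with a small supply is rounded to zero and causes no augmentation. Any other node causes $O(\log n)$ augmentations and is soon contracted. The entire counting argument is contained in Lemmas 3 and 4.

Most of the ingredients are known.

- Solving a rounded problem to learn which constraints are tight is the method of Tardos [1985]. Fujishige [1986] applied it to the right-hand side.
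- The closest earlier algorithm is *repeated capacity scaling* (Ahuja, Magnanti and Orlin [1993, Section 10.6]; see also Orlin [1984]). It too restarts after contracting, and finds potentials before flows. Its bound in the uncapacitated case is $O(n^2\log n)$ shortest path computations.
- Charging $O(\log n)$ augmentations to each node is the central idea of Orlin [1989]. Charging an object in only a constant number of rounds, each of which gains a polynomial factor, is familiar from the maximum flow algorithms of Orlin [2013] and Dadush, Orlin, Sidford and Végh [2025].
- Augmenting through a fixed root occurs in Orlin, Plotkin and Tardos [1993]. The reduction in Section 7 is the one used by Orlin [1989].

Our contribution is the observation that restarting already attains Orlin's bound, provided that we round toward zero and contract all arcs with large flow together. We have not found this argument in the literature.

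Sections 2 to 4 fix the model and recall the optimality conditions. Section 5 treats integer supplies. Section 6 proves the theorem for uncapacitated networks, and Section 7 extends it to capacities. Section 8 contains closing remarks.

## 2. The Model of Computation

The data are real numbers. The permitted arithmetic operations are addition, subtraction and comparison, each at unit cost. Logarithms are to base 2.

We use linear programming duality, the decomposition of a circulation into cycles, and three standard algorithms that work in this model.

1. With nonnegative arc lengths, the distances from or to one node can be found in $O(m+n\log n)$ time (Fredman and Tarjan [1987]). We write $S(n,m)\ge m$ for the time of such a *shortest path computation* on $O(n)$ nodes and $O(m)$ arcs.
2. With arbitrary lengths, the Bellman–Ford algorithm finds the distances from one node, or a negative cycle, in $O(nm)$ time.
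3. A maximum flow can be found in $O(nm\log n)$ time (Sleator and Tarjan [1983]).

## 3. Notation and Definitions

The input is a directed network $G=(N,A)$ with $n\ge2$ nodes and $m\ge n-1$ arcs. It has no loops or parallel arcs, although opposite arcs are allowed. Thus $m<n^2$. Each arc $(i,j)$ has a cost $c_{ij}$ and each node $v$ has a supply $b(v)$. We write $b(X)=\sum_{v\in X}b(v)$ and require $b(N)=0$.

A *flow for $b$* is a vector $x\ge0$ on the arcs whose net outflow at each node $v$ is $b(v)$. Its net outflow from any node set $X$ is then $b(X)$. An *optimum flow* minimizes $\sum c_{ij}x_{ij}$.

Until Section 7 there are no capacities, and we make two assumptions, both of which are removed there.

**Assumption 1.** No arc has negative cost.

**Assumption 2.** The network is strongly connected.

Contraction may create parallel arcs. We keep them, and no argument below is affected by them. The letters $n$ and $m$ continue to refer to the input network, so they are upper bounds for every contracted network.

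## 4. Optimality Conditions

A *potential* is a real vector $\pi$ on the nodes. It defines *reduced costs*
$$c^\pi_{ij}=c_{ij}-\pi(i)+\pi(j).$$
An arc is *tight* if its reduced cost is zero. The potential is *feasible* if $c^\pi\ge0$, and *optimum* if it maximizes $\sum_v b(v)\pi(v)$ among feasible potentials.

Under Assumptions 1 and 2, a flow exists and the zero potential is feasible. By linear programming duality, optimum flows and potentials exist and are characterized as follows.

**Complementary slackness.** A flow $x$ and a feasible potential $\pi$ are both optimum if and only if every arc with positive flow is tight.

Replacing $c$ by $c^\pi$ merely translates the dual problem: $\rho$ is optimum for the costs $c^\pi$ if and only if $\pi+\rho$ is optimum for $c$.

## 5. Scaling for Integer Supplies

The following form of the Edmonds–Karp technique routes each binary digit of each supply separately. A node with zero supply therefore causes no augmentation.

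**Lemma 1.** *Let $q$ be an integer supply vector with sum zero, and let $r$ be any node. An optimum flow and an optimum potential for $q$ can be found with at most*
$$\sum_{v\ne r}\log(1+|q(v)|)$$
*shortest path computations, each from or to $r$.*

**Proof.** We maintain a feasible potential $\pi$ and a vector $y\ge0$ that is positive only on tight arcs. Initially both are zero. The *residual network* consists of all arcs, with their reduced costs as lengths, together with a reversal of length zero for each arc with $y_{ij}>0$. It is strongly connected.

To send flow from $r$ to $v$, compute the residual distances $d$ from $r$ and replace $\pi$ by $\pi-d$. The length of each residual arc $(i,j)$ increases by $d(i)-d(j)$, and remains nonnegative by the triangle inequality. Arcs with positive flow remain tight, because their two ends have equal distance. The shortest paths from $r$ to $v$ now have length zero. Find a simple one by graph search, and augment along it. To send flow from $v$ to $r$, do the same with the distances $d$ to $r$ and the potential $\pi+d$.

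Now go through the binary positions $k$ from the highest down to $0$. For every $v\ne r$ such that $|q(v)|$ has a one in position $k$, send $2^k$ units from $v$ to $r$ if $q(v)>0$, and from $r$ to $v$ otherwise. All arc flows are multiples of $2^k$ at this time, so each reversal can carry $2^k$ units and $y$ stays nonnegative.

At the end, every $v\ne r$ has net outflow $q(v)$, and hence so does $r$. Complementary slackness shows that $y$ and $\pi$ are optimum. Finally, an integer $z\ge0$ has at most $\log(1+z)$ ones in its binary expansion. ■

Apart from finding and scanning the digits, the additional work is $O(m)$ per shortest path computation.

## 6. The Strongly Polynomial Algorithm

We first compute an optimum potential, and then recover a flow from it.

### 6.1. The Algorithm

Let $H$ be the current network, let $b$ be its supply vector, and put $B=\max_v|b(v)|$. If $B=0$, the zero potential is optimum. Otherwise put
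$$\Delta=B/n^6,$$
choose any node $r$, and define
$$q(v)=\operatorname{sign}(b(v))\left\lfloor \frac{|b(v)|}{\Delta}\right\rfloor\quad(v\ne r),\qquad q(r)=-\sum_{v\ne r}q(v). \tag{1}$$
Every node set $X$ satisfies
$$|b(X)-\Delta q(X)|<n\Delta. \tag{2}$$
Indeed, if $r\notin X$, we are adding fewer than $n$ errors, each of size less than $\Delta$. If $r\in X$, we pass to the complement, which changes only the signs of $b(X)$ and $q(X)$.

Let $y$ and $\pi$ be an optimum flow and potential for $q$. Call an arc *heavy* if $y_{ij}\ge n$. A *component* is a connected component of the graph formed by all nodes of $H$ and the heavy arcs, with directions ignored.

Form $H'$ by contracting each component $C$ to a single node with supply $b(C)$. Arcs inside a component are deleted, and the other arcs receive the costs $c^\pi$. The network $H'$ again satisfies Assumptions 1 and 2. Figure 2 gives the resulting procedure. A call with $B>0$ is a *round*.

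```
procedure POTENTIAL(H);
begin
    if all supplies of H are zero then return 0;
    choose a node r and compute q by (1);
    find an optimum flow y and potential π for q by Lemma 1;
    form H' by contracting all arcs with y ≥ n;
    ρ := POTENTIAL(H');
    return the potential  v ↦ π(v) + ρ(component of v);
end;
```

**FIGURE 2. THE ROUND-AND-CONTRACT ALGORITHM**

### 6.2. Accuracy of the Algorithm

**Lemma 2.** *If the recursive call returns an optimum potential of $H'$, then the procedure returns an optimum potential of $H$.*

**Proof.** By Section 4 we may replace $c$ by $c^\pi$ and take $\pi=0$. Then all costs are nonnegative, and the arcs with positive $y$-flow have cost zero. Let $\sigma$ be any optimum potential of $H$ for the true supplies $b$. Its feasibility gives
$$\sigma(i)\le\sigma(j)\quad\text{whenever } y_{ij}>0. \tag{3}$$

We claim that equality holds on heavy arcs. Suppose that $(u,v)$ is heavy and $\sigma(u)<\sigma(v)$. Let
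$$X=\{w:\sigma(w)\ge\sigma(v)\}.$$
By (3), $y$ sends nothing out of $X$, while it sends at least $n$ units into $X$. Thus $q(X)\le-n$, and (2) gives $b(X)<0$. An optimum flow for $b$ must therefore use some arc $(i,j)$ that enters $X$. But this arc has reduced cost $c_{ij}-\sigma(i)+\sigma(j)>0$, contrary to complementary slackness. This proves the claim.

Hence the dual optimum of $H$ is attained by a potential that is constant on each component. Such a potential automatically satisfies the constraints of the arcs inside components. Its remaining constraints and its objective are exactly those of the dual problem of $H'$. ■

### 6.3. Complexity of the Algorithm

**Lemma 3.** *Every supply in $H'$ has absolute value less than $B/n^3$.*

**Proof.** No heavy arc enters or leaves a component $C$, so $|q(C)|\le mn$. By (2),
$$|b(C)|<(m+1)n\Delta\le n^3\Delta=B/n^3.\qquad ■$$

Regard each node of a contracted network as the set of input nodes that it contains. A component consisting of a single node is thus the same node in the next round, with the same supply. Call a node *active* in a round if $|b(v)|\ge\Delta$.

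**Lemma 4.** *The number of active nodes, summed over all rounds, is less than $4n$.*

**Proof.** Suppose that $v$ is active in a round with largest absolute supply $B$, so that $|b(v)|\ge B/n^6$. By Lemma 3, all supplies are less than $B/n^6$ in absolute value from two rounds later onward. By then $v$ is no longer a node. So each node is active in at most two rounds.

There are $n$ nodes initially, and the creation of each new node reduces the size of the network. Hence at most $2n-1$ nodes ever appear. ■

A node of largest absolute supply is active. In particular, the procedure stops after fewer than $4n$ rounds.

### 6.4. Recovering the Flow

Given an optimum potential of $G$, complementary slackness says that a flow for $b$ using only tight arcs exists, and that every such flow is optimum. To find one, keep only the tight arcs. Join a new source to each node with $b(v)>0$ by an arc of capacity $b(v)$. Join each node with $b(v)<0$ to a new sink by an arc of capacity $-b(v)$. Then compute a maximum flow.

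**Theorem 1.** *Under Assumptions 1 and 2, the uncapacitated minimum cost flow problem with real data can be solved with $O(n\log n)$ shortest path computations and $O(nm\log n)$ other operations. The running time is*
$$O(n\log n\;S(n,m))=O(n\log n\,(m+n\log n)).$$
*If the supplies are integers of absolute value at most $U$, where $U\ge2$, the time is $O(n\min(\log U,\log n)\,S(n,m))$.*

**Proof.** Correctness follows from Lemma 2 by induction on the number of rounds.

For $v\ne r$ we have $|q(v)|\le n^6$, and $q(v)=0$ unless $v$ is active. By Lemmas 1 and 4, the total number of shortest path computations is at most
$$4n\log(1+n^6)=O(n\log n).$$

The number $\Delta$ need never be formed. To evaluate (1), compute $n^6|b(v)|$ by $O(\log n)$ additions, and divide it by $B$ in binary, by comparing with and subtracting the numbers $\dots,4B,2B,B$. This yields the digits of $|q(v)|$ in $O(\log n)$ permitted operations. Rounding, scanning digits, contracting and copying potentials thus take $O(m+n\log n)$ time per round. Over all rounds this is $O(nm\log n)$. The augmentations and the maximum flow obey the same bound.

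If the supplies are integers and $U<n$, apply Lemma 1 directly to $q=b$ instead. ■

## 7. The Capacitated Problem

Now let $m'$ of the arcs have finite capacities $u_{ij}\ge0$, and drop Assumptions 1 and 2.

**Removing capacities.** Replace each capacitated arc $(i,j)$ by an *arc node* $w$ with supply $-u_{ij}$, an arc $(i,w)$ of cost $c_{ij}$, and an arc $(j,w)$ of cost zero. Add $u_{ij}$ to the supply of $j$. A flow $x_{ij}\in[0,u_{ij}]$ corresponds to the flows $x_{ij}$ and $u_{ij}-x_{ij}$ on the two new arcs, at equal cost.

**Restoring the assumptions.** Add a node $s$ with supply zero. Join it to every other node, in both directions, by arcs of cost $M=1+\sum|c_{ij}|$. The resulting network is strongly connected and has no parallel arcs. It has $\hat n=n+m'+1$ nodes and $O(m)$ arcs, and $\log\hat n=O(\log n)$.

Run the Bellman–Ford algorithm from $s$. A negative simple cycle cannot contain $s$, by the choice of $M$. Nor can it contain an arc node, whose only outgoing arc leads to $s$. Such a cycle therefore consists of uncapacitated input arcs, and shows that the input has no optimum flow. If there is none, the negated distances form a feasible potential, and passing to reduced costs gives Assumption 1.

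An optimum flow $x$ that avoids $s$ solves the input problem. If $x$ uses $s$, the input is infeasible. For suppose that some flow $x'$ avoids $s$. Then $x'-x$ decomposes into simple cycles along which $x$ can be augmented, and one of them traverses two arcs at $s$ backward. Its cost is at most $-2M+\sum|c_{ij}|<0$, contradicting the optimality of $x$.

**Keeping the shortest path problems small.** In every round, take $r$ to be the node containing $s$. Let $W$ be the set of arc nodes that have not yet been merged. No two arc nodes are adjacent, so every current node outside $W$ contains an input node or $s$. There are at most $n+1$ such nodes.

Each $w\in W$ has $O(1)$ incident residual arcs, and all its neighbors lie outside $W$. Delete $w$, and replace each two-arc residual path through it by one arc of the same length. This preserves the distances outside $W$, and leaves at most $n+1$ nodes and $O(m)$ arcs. After a shortest path computation on this smaller network, the distance of each $w\in W$ is a minimum of $O(1)$ terms supplied by its neighbors. The distances required in Lemma 1 are therefore found in $O(S(n,m))$ time.

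**Theorem 2.** *Consider a minimum cost flow problem with real data, no parallel arcs, and $m'$ capacitated arcs. One can find an optimum flow, or determine that none exists, with $O((n+m')\log n)$ shortest path computations on $O(n)$ nodes and $O(m)$ arcs. The running time is*
$$O((n+m')\log n\;S(n,m))=O((n+m')\log n\,(m+n\log n)),$$
*and in particular $O(m\log n\,(m+n\log n))$. If the supplies and finite capacities are integers of absolute value at most $U$, where $U\ge2$, the time is $O((n+m')\min(\log U,\log n)\,S(n,m))$.*

**Proof.** Apply Theorem 1 to the transformed network. It makes $O(\hat n\log n)$ shortest path computations, each taking $O(S(n,m))$ time. The other work, including the $O(\hat n m)$ time for Bellman–Ford, is $O(\hat n m\log n)$.

For integer data with $U<n$, apply Lemma 1 directly to the transformed supplies. Each capacity contributes to two of these supplies, and $\log(1+\alpha+\beta)\le\log(1+\alpha)+\log(1+\beta)$ for $\alpha,\beta\ge0$. The sum in Lemma 1 is therefore at most $(n+2m')\log(1+U)$. ■

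## 8. Concluding Remarks

**Avoiding the maximum flow.** The maximum flow in Section 6.4 can be replaced by tie-breaking. Give the $k$-th arc the cost pair $(c_k,2^k)$, add pairs componentwise, and compare them lexicographically. Since the algorithm makes finitely many comparisons, it behaves as it would on the costs $c_k+\varepsilon2^k$ for every sufficiently small $\varepsilon>0$.

The tight arcs now form a forest. Indeed, the signed costs around a cycle of tight arcs would sum to zero, whereas a signed sum of distinct powers of 2 cannot. The flow on this forest is determined by $b$ and is found by removing leaves. It is optimum for all small $\varepsilon$, and hence for $c$. This variant keeps the operation counts of Theorem 1, but introduces numbers with $O(m)$ bits.

**Other subroutines.** Lemmas 2 to 4 do not depend on how the rounded problems are solved. They reduce the search for an optimum potential to fewer than $4n$ problems with polynomially bounded integer supplies. Apart from one root each, these problems have fewer than $4n$ nonzero supplies in total. Any method that finds their optimum flows and potentials in less than $S(n,m)\log n$ amortized time per nonzero supply would speed up this part of the algorithm.
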